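# Uniform sampling of nearly GARP-consistent datasets is NP-hard with two goods

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper gives worst-case lower bounds for sampling and measuring the datasets that pass a revealed preference test on two goods. Fix a rational efficiency level $0<e<1$. Unless RP = NP, no polynomial time algorithm samples approximately uniformly from the $e$-GARP consistent datasets. For $T$ observations and any fixed $0<\delta<1$, approximating their volume within a factor $2^{T^{1-\delta}}$ is NP-hard. For GARP itself ($e=1$), the volume is #P-hard to compute exactly, but it can be approximated in polynomial time within a factor $2\cdot n!$, where $n$ is the number of different budgets.

**Keywords:** Revealed preference, efficiency level, Bronars power, computational complexity
**JEL codes:** C63, D11

## 1 Motivation

By the results of Afriat (1967) and Varian (1982), the Generalized Axiom of Revealed Preference (GARP) exhausts the implications of utility maximization for finitely many choices from linear budgets. Observed choices often violate it, so applied work uses the weaker $e$-GARP test, which disregards bundles that cost more than a fraction $e$ of the budget (Varian, 1990). The stringency of either test is measured by its *area*, the probability that uniformly random choices pass. One minus the area is the power of Bronars (1987).

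Demuynck (2020) constructs a Markov chain that converges geometrically to the uniform distribution on the GARP consistent datasets. He adapts the chain to $e$-GARP and estimates very small areas by sampling along a sequence of efficiency levels. His convergence theorem holds the prices fixed and gives no polynomial bound on the running time. This paper asks whether any procedure can have such a bound. We study two goods, the simplest case and a common one in experiments (Choi, Fisman, Gale, and Kariv, 2007).

First, we show that for every rational efficiency level strictly between zero and one the answer is negative, unless RP = NP. Even an estimate of the area that may be off by a nearly exponential factor is NP-hard to obtain. The result covers all polynomial time algorithms, so better moves, starting points or sequences of efficiency levels cannot overcome it.

Second, we show that computing the exact Bronars power of GARP is #P-hard with two goods. Finally, we show that the complexity of approximation jumps at $e=1$. For two goods and at most $T^{1/4}$ different budgets, approximating the area within a factor $2^{\sqrt T}$ takes polynomial time at $e=1$ and is NP-hard at every rational $e\in(0,1)$.

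The jump has a simple source. With two goods, GARP essentially reduces to conditions on pairs of observations (Rose, 1958). This fails when $e<1$. Among budgets of equal real income, the strongest interaction then occurs at a *positive* distance in relative prices. We place four clusters of budgets at this distance from one another and use small price differences within the clusters to encode an arbitrary directed graph.

The closest earlier work is Boodaghians and Vetta (2015). They show that deleting the fewest observations to restore GARP takes polynomial time with two goods and is NP-complete with three. Smeulders, Spieksma, Cherchye, and De Rock (2014) and Shiozawa (2015) prove hardness for goodness-of-fit indices when the number of goods is unrestricted. Shiozawa reduces from a feedback problem, as we do. In all these papers the reduction selects both prices and bundles. Here it can only select prices, because the bundles are random. Crawford and Tian (2026) study the area as the number of goods grows and remark that it is difficult to calculate analytically. We know of no earlier hardness theorem for the area, or for uniform sampling, with two goods.

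The proofs borrow several general ideas. Replication, which lets optimal solutions dominate a distribution, follows Jerrum, Valiant, and Vazirani (1986). Reading a count from a coefficient of a volume polynomial follows Dyer and Frieze (1988). Our encoding of a graph by two increasing maps uses de Bruijn graphs and is related to the two-queue layouts of Dujmović and Wood (2005). The algorithm for $e=1$ uses the minimum cut formulations of Picard and Ratliff (1975) and Ishikawa (2003).

Section 2 fixes the notation. Section 3 treats $e<1$ and Section 4 treats $e=1$. Section 5 gives two illustrations. The proofs are collected in the appendices.

## 2 Setting

There are two goods, labelled 0 and 1. A *design* is a list $(p_t)_{t\le T}$ of strictly positive rational price vectors, with expenditure normalized to one. A price vector may appear more than once. A dataset is a vector $\mathbf s\in[0,1]^T$, where $s_t$ is the budget share of good 1 at observation $t$. The corresponding bundle $q_t$ satisfies

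$$p_v\cdot q_t=(1-s_t)\frac{p_{v,0}}{p_{t,0}}+s_t\frac{p_{v,1}}{p_{t,1}}. \tag{1}$$

For $0<e\le1$, write $v\,R^e\,t$ if $p_v\cdot q_t\le e$, and $v\,P^e\,t$ if the inequality is strict. The dataset satisfies *$e$-GARP* if no cycle of $R^e$ contains a comparison from $P^e$. GARP is the case $e=1$.

Let $\Omega_e$ be the set of datasets that satisfy $e$-GARP, and let $\mu$ be Lebesgue measure. The area is $\mu(\Omega_e)$, and $\nu_e$ denotes the uniform distribution on $\Omega_e$. By (1), multiplying all prices of one good by a constant leaves $\Omega_e$ unchanged.

A number approximates the area *within a factor* $M$ if it lies between $\mu(\Omega_e)/M$ and $M\mu(\Omega_e)$. A *sampler with error* $\tau$ is a randomized algorithm that receives a design and returns a relation on $\{1,\dots,T\}$. The law of this relation must be within total variation distance $\tau$ of the law of $R^e$ under $\nu_e$. Asking only for the relation avoids the issue of representing real numbers, and it demands less than asking for the dataset.

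We use the standard complexity classes P, NP, RP and #P. The equality RP = NP would give a randomized polynomial time algorithm for every problem in NP.

## 3 Efficiency levels below one

For $0<e<1$, define

$$\rho=\frac{1+\sqrt{1-e^2}}{e},\qquad d=\ln\rho,\qquad c_*=\frac{1-\sqrt{1-e^2}}{2}.$$

The letter $e$ always denotes the efficiency level. Exponentials are written $\exp$.

**Theorem 1.** *Fix a rational $e\in(0,1)$ and a number $\delta\in(0,1)$. For designs with two goods:*

1. *Approximating $\mu(\Omega_e)$ within a factor $2^{T^{1-\delta}}$ is NP-hard. Unless RP = NP, no randomized polynomial time algorithm does so with probability at least $3/4$.*
2. *Unless RP = NP, there is no polynomial time sampler with error $1-1/T$.*

*Both statements hold for prices that have $O(\log T)$ bits and lie in any fixed positive interval $[a,b]$ with $b/a>\rho^3$. One may further require either that there be at most $T^\delta$ different price vectors, or that all price vectors be distinct.*

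The construction depends on how much of one budget line is revealed worse by another observation. Write each price vector as

$$p_t=\exp(-\zeta_t)\,\big(\exp(-\theta_t),\ \exp(\theta_t)\big).$$

Here $\theta_t$ measures the relative price and $\zeta_t$ measures real income. For $x>0$, put

$$c(x,y)=\frac{e\exp(y)-\exp(-x)}{2\sinh x}.$$

When $\theta_v\ne\theta_t$, we call $c_{vt}=c(|\theta_v-\theta_t|,\zeta_v-\zeta_t)$ the *bite* of $v$ on $t$.

**Lemma 1.** *Let $0<e<1$.*

1. *If $\theta_v>\theta_t$, then $v\,R^e\,t$ if and only if $s_t\le c_{vt}$. If $\theta_v<\theta_t$, then $v\,R^e\,t$ if and only if $s_t\ge1-c_{vt}$.*
2. *The function $c(\cdot,0)$ is positive on $[d,\infty)$ and attains its maximum $c_*$ only at $d$. With $B=e/(4\sinh d)$, as $(u,y)\to(0,0)$,*
$$c(d+u,y)=c_*+B(2y-u^2)+O(|u|^3+|uy|+y^2).$$
3. *Every design satisfies $\mu(\Omega_e)\ge(1-e^2)^{T/2}$.*

By part 3, an algorithm that ignores the prices and returns 1 approximates the area within a factor $2^{O(T)}$. Theorem 1 says that improving the exponent from $O(T)$ to $T^{1-\delta}$ is already NP-hard.

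**The construction** Once the budgets are ranked from worst to best, each share is confined to an interval, namely the part of its budget line that no worse budget bites. The set $\Omega_e$ is therefore a union of boxes, one for each ranking. When budgets are repeated many times, the boxes of nearly maximal size carry almost all the volume.

We use four clusters of budgets, spaced $d$ apart in $\theta$. Heavily repeated budgets, called walls, set a baseline for the bites. Less heavily repeated budgets, called probes, exceed this baseline on selected probes of the neighbouring clusters. The largest box then corresponds to the cheapest way to break all cycles of a prescribed graph.

## 4 Full efficiency

At $e=1$ we have $d=0$, and the four clusters merge. Exact computation nevertheless remains hard.

**Theorem 2.** *With two goods, computing $\mu(\Omega_1)$, and hence the Bronars power of GARP, is #P-hard under polynomial time Turing reductions. This holds for distinct price vectors in any fixed neighbourhood of $(1,1)$.*

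The proof uses exponentially accurate values of the area. It therefore does not conflict with the additive accuracy of ordinary Monte Carlo. The task behind Theorem 1, finding a large box, becomes easy at $e=1$.

**Theorem 3.** *There is a deterministic polynomial time algorithm that, given a design with two goods and $n$ different price vectors, returns a number $\hat\mu$ with*
$$\hat\mu\le\mu(\Omega_1)\le 2\cdot n!\,\hat\mu .$$

Since $2\cdot n!\le2^{n^2}$, Theorem 3 and Theorem 1 with $\delta=1/4$ give the following dichotomy.

**Corollary 1.** *Consider designs with two goods and at most $T^{1/4}$ different price vectors. Approximating $\mu(\Omega_e)$ within a factor $2^{\sqrt T}$ takes polynomial time for $e=1$ and is NP-hard for every fixed rational $e\in(0,1)$.*

We do not settle whether a polynomial time sampler exists for two goods at $e=1$.

## 5 Illustration

The first illustration shows why pairs of observations no longer suffice when $e<1$. Take $e=1/2$ and

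$$p_1=(1,\,0.6),\quad p_2=(8,\,0.4),\quad p_3=(0.4,\,1),$$
$$q_1=(1,\,0),\quad q_2=(0.1,\,0.5),\quad q_3=(0,\,1).$$

Then $p_1\cdot q_2=p_2\cdot q_3=p_3\cdot q_1=0.4$, so $e$-GARP fails. The reverse comparisons cost $8$, $0.54$ and $0.6$, so every pair of observations passes.

The second illustration concerns the price variation that Theorem 1 needs.

Table 1: Largest bite at equal real income, and required price range

| $e$ | $c_*$ | $\rho^3$ |
|---|---|---|
| 0.998 | 0.468 | 1.209 |
| 0.99 | 0.429 | 1.531 |
| 0.95 | 0.344 | 2.636 |
| 0.90 | 0.282 | 4.061 |

Demuynck (2020) draws prices from $[4,5]$, and one of his efficiency levels is $0.998$. As $5/4>1.21$, the theorem applies to this range and this level. The hard designs are very large and carefully chosen, so the theorem does not call his numerical estimates into question. It shows that, unless RP = NP, a polynomial guarantee needs more than few goods and a fixed price range of this width.

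## References

- Afriat, S. N., 1967. The construction of utility functions from expenditure data. International Economic Review 8, 67–77.
- Boodaghians, S., Vetta, A., 2015. Testing consumer rationality using perfect graphs and oriented discs. arXiv:1507.07581.
- Bronars, S. G., 1987. The power of nonparametric tests of preference maximization. Econometrica 55, 693–698.
- Choi, S., Fisman, R., Gale, D., Kariv, S., 2007. Consistency and heterogeneity of individual behavior under uncertainty. American Economic Review 97, 1921–1938.
- Crawford, I., Tian, L., 2026. The empirical content of revealed preference in high dimensions. arXiv:2605.29361.
- Demuynck, T., 2020. A Markov Chain Monte Carlo procedure to generate revealed preference consistent datasets. Working paper, ECARES, Université Libre de Bruxelles.
- Dujmović, V., Wood, D. R., 2005. Stacks, queues and tracks: Layouts of graph subdivisions. Discrete Mathematics and Theoretical Computer Science 7, 155–202.
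- Dyer, M. E., Frieze, A. M., 1988. On the complexity of computing the volume of a polyhedron. SIAM Journal on Computing 17, 967–974.
- Ishikawa, H., 2003. Exact optimization for Markov random fields with convex priors. IEEE Transactions on Pattern Analysis and Machine Intelligence 25, 1333–1336.
- Jerrum, M. R., Valiant, L. G., Vazirani, V. V., 1986. Random generation of combinatorial structures from a uniform distribution. Theoretical Computer Science 43, 169–188.
- Karp, R. M., 1972. Reducibility among combinatorial problems. In: Complexity of Computer Computations. Plenum, 85–103.
- Picard, J.-C., Ratliff, H. D., 1975. Minimum cuts and related problems. Networks 5, 357–370.
- Rose, H., 1958. Consistency of preference: The two-commodity case. Review of Economic Studies 25, 124–125.
- Shiozawa, K., 2015. Note on goodness-of-fit measures for the revealed preference test: The computational complexity of the minimum cost index. Economics Bulletin 35 (4).
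- Smeulders, B., Spieksma, F. C. R., Cherchye, L., De Rock, B., 2014. Goodness-of-fit measures for revealed preference tests: Complexity results and algorithms. ACM Transactions on Economics and Computation 2 (1).
- Tamassia, R., Tollis, I. G., 1989. Planar grid embedding in linear time. IEEE Transactions on Circuits and Systems 36, 1230–1234.
- Vadhan, S. P., 2001. The complexity of counting in sparse, regular, and planar graphs. SIAM Journal on Computing 31, 398–427.
- Varian, H. R., 1982. The nonparametric approach to demand analysis. Econometrica 50, 945–973.
- Varian, H. R., 1990. Goodness-of-fit in optimizing models. Journal of Econometrics 46, 125–140.

## A Proof of Lemma 1

Put $x=\theta_v-\theta_t$ and $y=\zeta_v-\zeta_t$. By (1), $v\,R^e\,t$ is equivalent to

$$(1-s_t)\exp(-x)+s_t\exp(x)\le e\exp(y). \tag{2}$$

Solving for $s_t$ gives part 1.

For part 2, note that $\cosh d=1/e$ and

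$$\partial_xc(x,0)=\frac{1-e\cosh x}{2\sinh^2x}.$$

So $d$ is the unique maximizer. Substitution gives $c(d,0)=c_*$, $\partial_x^2c(d,0)=-2B$ and $\partial_yc(d,0)=2B$, and Taylor's theorem gives the expansion. Positivity on $[d,\infty)$ follows from $\exp(-d)<e$.

For part 3, suppose that all shares lie in $(c_*,1-c_*)$, so that $4s_t(1-s_t)>e^2$. The left side of (2) is at least $2\sqrt{s_t(1-s_t)}>e$. Hence $v\,R^e\,t$ implies $\zeta_v>\zeta_t$, and $R^e$ has no cycle. The interval has length $\sqrt{1-e^2}$. ∎

## B A feedback problem

Let $K\ge2$ be a power of two and $X=\{0,\dots,K-1\}$. Define

$$f(x)=\lfloor x/2\rfloor,\qquad g(x)=\lfloor x/2\rfloor+K/2.$$

For $U\subseteq X$, let $\Gamma_U$ be the digraph on $U$ with the arcs $x\to f(x)$ and $x\to g(x)$ whose heads lie in $U$. Let $U_f=\{x\in U:f(x)\in U\}$. Call $F\subseteq U_f$ a *feedback set* if deleting the arcs $x\to f(x)$ for $x\in F$ leaves no directed cycle. Loops count as cycles.

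**Lemma 2.** *Given $K$ in unary, $U\subseteq X$ and an integer $k\le K$, it is NP-hard to decide whether there is a feedback set of size at most $k$. This remains true if $K$ must exceed a given constant.*

*Proof.* It is NP-hard to decide whether $k$ vertices can meet all cycles of a digraph $H$ (Karp, 1972). Let $H$ have $r\ge k$ vertices. Adding isolated vertices makes $r$ as large as we wish. Form $H'$ by replacing each vertex $v$ by an arc $v'\to v''$, and each arc $u\to v$ by $u''\to v'$.

Give the vertices of $H'$ distinct binary names of length $j=\lceil\log_2 2r\rceil$. To the vertex $z$ named $\beta_1\dots\beta_j$, assign the *block*

$$b_z=001\,\beta_11\,\beta_21\cdots\beta_j1,$$

of length $J=2j+3$. In a concatenation of blocks, $00$ occurs exactly at the beginnings of the blocks.

Let $K=2^{2J}=O(r^4)$, and identify the word $a_0\dots a_{2J-1}$ with the number $\sum_i a_i2^i$. Then $f$ and $g$ drop the first letter and append $0$ and $1$, respectively. Let $U$ consist of all contiguous subwords of length $2J$ of the words $b_xb_yb_z$, where $x\to y\to z$ is a walk in $H'$.

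A cycle of $H$ spells a periodic concatenation of blocks. Sliding a window of length $2J$ along it gives a closed walk in $\Gamma_U$. Conversely, a cycle of $\Gamma_U$ gives a periodic word all of whose windows lie in $U$. Every word in $U$ contains $00$, and a word in $U$ that begins with $00$ equals $b_xb_y$ for an arc $x\to y$. The periodic word therefore spells a closed walk of $H'$.

Suppose that a set $S$ meets all cycles of $H$. The word of any cycle of $\Gamma_U$ then contains $b_{v'}b_{v''}0$ for some $v\in S$. So $\{b_{v'}b_{v''}:v\in S\}\cap U_f$ is a feedback set.

Suppose instead that $F$ is a feedback set. The first $00$ in a word $x\in U$ begins a complete block, which identifies a vertex $v(x)$ of $H$. The closed walk obtained from a cycle of $H$ passes through some $x\in F$, and the cycle then visits $v(x)$. So $\{v(x):x\in F\}$ meets all cycles of $H$. The two minimum sizes are therefore equal. ∎

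## C Proof of Theorem 1

Take an instance $(K,U,k)$ of Lemma 2. Implied constants depend only on the fixed parameters of the theorem, and $K$ is assumed to be sufficiently large.

**Walls and probes** Define

$$G_1(x)=x^2+x,\qquad G_2(x)=0,\qquad G_3(x)=x^2+(1-2K)x.$$

For an integer $m$ and $i=1,2,3$, the quadratic $G_i(x)+(x-m)^2$ has the real minimizer $m/2-1/4$, $m$ and $m/2-1/4+K/2$, respectively. Its unique integer minimizer is therefore

$$\phi_1(m)=f(m),\qquad\phi_2(m)=m,\qquad\phi_3(m)=g(m).$$

Let $h_i(m)$ be its minimum over the integers, and put $h_4(m)=-G_3(m)$.

A budget *type* $t$ has a layer $i_t$, a label $m_t$ and a height $h_t$. There are two kinds.

- For $i=1,\dots,4$, the set $W_i$ contains one *wall* of layer $i$ for each label $m\in\{-K,\dots,2K-1\}$. Its height is $h_i(m)$.
- For $i=1,2,3$, the set $V_i$ contains *probes* $[i,m]$ of layer $i$, label $m$ and height $h_i(m)+1/2$. The labels range over $U_f$ for $i=1$, and over $U$ for $i=2,3$.

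The number $n$ of types lies between $12K$ and $15K$. Labels are $O(n)$ and heights are $O(n^2)$. Define the *score* of type $v$ at an integer $x$ by

$$\sigma_v(x)=h_v-(x-m_v)^2.$$

For $i\le3$, the image of the wall labels under $\phi_i$ contains $X$. The definition of the heights therefore gives three facts.

- **(S1)** Scores of walls lie in $\mathbb Z$, and scores of probes lie in $\mathbb Z+1/2$.
- **(S2)** For $i\le3$ and $x\in X$, the highest score in $W_i$ at $x$ is $G_i(x)$. The probe $[i,m]$ scores $G_i(x)+1/2$ if $x=\phi_i(m)$, and at most $G_i(x)-1/2$ otherwise.
- **(S3)** At $m\in X$, the wall of $W_4$ with label $g(m)$ outscores every other wall of $W_4$ by at least 1.

**Prices** Let $\varepsilon=n^{-5}$. The *ideal price* of type $t$ is given by

$$\theta_t=i_td+\varepsilon m_t,\qquad\zeta_t=\varepsilon^2h_t/2.$$

By Lemma 1, a type in a higher layer bites $t$ at the left end of $[0,1]$, and a type in a lower layer bites it at the right end. We also have the following.

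- **(B1)** Within a layer, all price ratios in (1) are $1+O(n^{-4})>e$. So $R^e$ never holds within a layer.
- **(B2)** If the layers of $v$ and $t$ differ by $j\in\{2,3\}$, then $c_{vt}=c(jd,0)+O(n^{-4})$, where $0<c(jd,0)<c_*$.
- **(B3)** If the layers are adjacent, then
$$c_{vt}=c_*+B\varepsilon^2\big(\sigma_v(m_t)-h_t+O(n^{-2})\big).$$

For (B3), apply Lemma 1 with $u=\pm\varepsilon(m_v-m_t)=O(n^{-4})$ and $y=\varepsilon^2(h_v-h_t)/2=O(n^{-8})$. In particular, all bites between different layers exceed a positive constant, and every bite in (B3) exceeds every bite in (B2).

**Rankings** A *ranking* $\pi$ lists the types from worst to best. Let $\alpha_t(\pi)$ be the largest bite on $t$ by a predecessor in a higher layer. Let $\beta_t(\pi)$ be the largest bite on $t$ by a predecessor in a lower layer. An empty maximum is zero. The remaining length

$$\ell_t(\pi)=1-\alpha_t(\pi)-\beta_t(\pi)$$

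always lies between $\sqrt{1-e^2}/2$ and $1$.

Define *reference values* $\alpha_t^0,\beta_t^0,\ell_t^0$ by the same formulas with prescribed predecessors. For a wall, these are all walls of lower layers. For a probe, they are all walls. Call $t$ *tight* in $\pi$ if $\alpha_t(\pi)=\alpha_t^0$ and $\beta_t(\pi)=\beta_t^0$. The *loss* of $t$ is

$$D_t(\pi)=\ln\big(\ell_t^0/\ell_t(\pi)\big).$$

It can be negative, but $|D_t(\pi)|=O(1)$.

For probes in adjacent layers, write $v\rightsquigarrow t$ if $m_t=\phi_{i_v}(m_v)$. Whenever the probes involved exist, these arrows are

$$[2,m]\rightsquigarrow[1,m]\rightsquigarrow[2,f(m)],\qquad[2,m]\rightsquigarrow[3,m]\rightsquigarrow[2,g(m)]. \tag{3}$$

They form $\Gamma_U$ with every arc subdivided, together with some probes of layer 3 that have no outgoing arrow. Arrange the types in seven classes:

$$(Q_1,\dots,Q_7)=(W_1,W_2,W_3,W_4,V_3,V_2,V_1).$$

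**Lemma 3.** *Suppose that all types in $Q_1,\dots,Q_{j-1}$ are tight in $\pi$, and let $t\in Q_j$. Then either $t$ is tight or $D_t(\pi)\ge B\varepsilon^2/4$. If $j\ge5$, both bites $\alpha_t(\pi),\beta_t(\pi)$ are at least their reference values, and $t$ is tight exactly when no predecessor $v$ satisfies $v\rightsquigarrow t$.*

*Proof.* A wall has $\alpha^0_t=0$. A tight wall therefore precedes all types of higher layers.

Let $j\le4$. The wall $t$ is then preceded by all walls of lower layers, so both of its bites are at least their reference values. Consider its other possible predecessors.

- One in the same layer has no effect.
- One in a higher layer raises $\alpha_t$ from zero by at least a positive constant.
- A probe two or more layers lower has no effect, by (B2).
- A probe one layer lower has a bite that differs from $\beta_t^0$ by at least $B\varepsilon^2/4$, by (S1) and (B3).

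So either $t$ is tight or $\ell_t^0-\ell_t(\pi)\ge B\varepsilon^2/4$. Since $\ell_t^0\le1$, the latter implies $D_t(\pi)\ge B\varepsilon^2/4$.

Now let $j\ge5$, so that all walls are tight. By (S2) and (B3), the bite of $[3,m]$ on the wall of $W_4$ with label $g(m)$ exceeds that wall's reference value. Hence $[3,m]$ comes after this wall, and therefore after all of $W_1\cup W_2\cup W_3$. By (S3), the same wall attains the left reference bite of $[3,m]$. Thus both bites on $[3,m]$ are at least their reference values. No wall can exceed these values. By (S2), (B2) and (B3), a probe $v$ exceeds one of them exactly when $v\rightsquigarrow[3,m]$. The excess is then

$$B\varepsilon^2\big(1/2+O(n^{-2})\big). \tag{4}$$

This proves the case $j=5$.

If $j\ge6$, tightness of $[3,m]$ forces $[2,m]$ to come after $[3,m]$, and so after $W_1\cup W_2\cup W_3$. By (B2), these walls attain the reference bites of every probe in layers 1 and 2. The same comparison of scores now proves the case $j=6$.

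If $j=7$, tightness of $[2,f(m)]$ forces $[1,m]$ to come after it. This probe exists because $m\in U_f$. So $[1,m]$ also comes after $W_1\cup W_2\cup W_3$, and the comparison applies once more. In both cases the excess is again given by (4). ∎

Let $w=n^{12}$, and give each type $t\in Q_j$ the weight $w_t=w^{7-j}$. Define

$$D(\pi)=\sum_tw_tD_t(\pi),\qquad\gamma=\frac{B\varepsilon^2}{2(1-c_*)},$$
$$F(\pi)=\{m\in U_f:[2,m]\text{ precedes }[1,m]\}.$$

Call $\pi$ *good* if $F(\pi)$ is a feedback set of size at most $k$.

**Lemma 4.** *If a feedback set of size at most $k$ exists, some ranking has $D(\pi)\le\gamma(k+0.1)$. Every ranking that is not good has $D(\pi)\ge\gamma(k+0.9)$.*

*Proof.* Suppose first that some type in $Q_1\cup\dots\cup Q_6$ is not tight. Let $Q_j$ be the first class that contains one. Earlier classes contribute zero to $D(\pi)$, and later classes have weights at most $w^{6-j}$. By Lemma 3,

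$$D(\pi)\ge w^{6-j}\big(wB\varepsilon^2/4-O(n)\big)=w^{6-j}\big(Bn^2/4-O(n)\big)\ge n\ge\gamma(k+1).$$

Suppose next that all types in the first six classes are tight. By Lemma 3, the head of every arrow in (3) precedes its tail, except for the arrows $[2,m]\rightsquigarrow[1,m]$ with $m\in F(\pi)$. So $F(\pi)$ is a feedback set.

The only types with nonzero loss are now the probes $[1,m]$ with $m\in F(\pi)$. Each has weight 1 and reference length $1-c_*+O(n^{-8})$. By (4), its loss is $\gamma(1+O(n^{-2}))$. Hence

$$D(\pi)=\gamma\big(|F(\pi)|+O(1/n)\big). \tag{5}$$

Together, the two cases prove the second claim.

For the first claim, let $F$ be a feedback set with $|F|\le k$. Deleting the arrows $[2,m]\rightsquigarrow[1,m]$ for $m\in F$ makes (3) acyclic. List $W_1,\dots,W_4$ first, in this order. Then list the probes so that the head of each remaining arrow precedes its tail. All walls are tight, and by Lemma 3 so are $V_3$ and then $V_2$. Since $F(\pi)\subseteq F$, equation (5) gives the claim. ∎

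**The design** Let $A=\lceil100/\delta\rceil$ and $N=n^A$. The design contains $Nw_t$ observations of each type $t$, so $N\le T\le Nn^{73}$. Each observation receives rational prices within relative error $\eta=n^{-90}$ of its ideal prices.

We may give equal prices to all observations of a type, in which case there are at most $n\le T^\delta$ different vectors. We may also make all vectors distinct. In either case $O(\log T)$ bits suffice. The ideal prices of each good vary by a factor $\rho^3(1+o(1))$, so rescaling each good places them in $[a,b]$. The construction takes polynomial time.

Rounding preserves (B1) and changes each bite by less than $C\eta$, for a constant $C$. Let $E^+(\pi)$ be the box of datasets in which every observation of type $t$ has its share in

$$[\alpha_t(\pi)-C\eta,\ 1-\beta_t(\pi)+C\eta]\cap[0,1].$$

Define $E^-(\pi)$ in the same way with $-C$ in place of $C$.

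For a dataset in $E^-(\pi)$, list the observations type by type according to $\pi$. No observation is in relation $R^e$ to a later one. Hence $E^-(\pi)\subseteq\Omega_e$.

Conversely, the equalities $p_v\cdot q_t=e$ occur only on a null set, so $R^e$ is acyclic for almost every dataset in $\Omega_e$. Use a fixed topological sorting algorithm to list the observations so that none is in relation $R^e$ to a later one. Rank the types by their first appearances, and call the result the *extracted ranking* $\pi$. If type $v$ precedes type $t$, the first observation of type $v$ precedes all observations of type $t$. The dataset therefore belongs to $E^+(\pi)$.

Put $L_0=N\sum_tw_t\ln\ell_t^0$. The lengths $\ell_t(\pi)$ are bounded away from zero, so

$$\ln\mu(E^\pm(\pi))=L_0-ND(\pi)+O(T\eta).$$

The quantity $N\gamma$ is of order $n^{A-10}$. Each of $T\eta\le n^{A-17}$, $\ln n!$ and $T^{1-\delta}\le n^{A-27}$ is therefore $o(N\gamma)$. By Lemma 4,

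$$\sum_{\pi\text{ not good}}\mu(E^+(\pi))\le\exp\big(L_0-N\gamma(k+0.8)\big). \tag{6}$$

If a feedback set of size at most $k$ exists, Lemma 4 also gives

$$\mu(\Omega_e)\ge\exp\big(L_0-N\gamma(k+0.2)\big). \tag{7}$$

**Approximation** If no such feedback set exists, no ranking is good, and (6) bounds the whole area. An approximation within a factor $2^{T^{1-\delta}}$ has logarithmic error $o(N\gamma)$. Comparing its logarithm with $L_0-N\gamma(k+1/2)$, which can be computed to within 1 in polynomial time, decides the instance. This proves NP-hardness. A randomized approximation would give NP ⊆ BPP, which implies RP = NP by the usual search-to-decision reduction for satisfiability.

**Sampling** Run the sampler. If its output is acyclic, compute the extracted ranking and accept if that ranking is good. This can be checked in polynomial time, and a negative instance is never accepted.

Consider a positive instance. By (6) and (7), a relation drawn under $\nu_e$ is rejected with probability at most $\exp(-0.6N\gamma)\le1/(2T)$. A sampler with error $1-1/T$ therefore leads to acceptance with probability at least $1/(2T)$. With $4T$ independent runs, this probability exceeds $1/2$. Hence RP = NP. ∎

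## D Proof of Theorem 2

We use three published results.

- With two goods and positive prices, if $R^1$ has a cycle through distinct bundles, then it has such a cycle of length two (Rose, 1958).
- Counting the independent sets, or equivalently the vertex covers, of a planar bipartite graph of maximum degree at most four is #P-hard (Vadhan, 2001).
- A planar graph of maximum degree at most four can be drawn in polynomial time on a grid of polynomial size, with vertices as grid points and edges as internally disjoint grid paths (Tamassia and Tollis, 1989).

Let $H$ be a planar bipartite graph of maximum degree at most four, with sides $H_1$ and $H_2$. Let $i(H)$ be its number of independent sets.

**Step 1: a weighted count on the grid** Draw $H$ on the grid and traverse each edge from $H_1$ to $H_2$. We can arrange that each path has a step to the east or to the north. To do so, magnify the drawing by five. On each path, replace the middle fifth of one original step by the other three sides of a unit square. Two of these sides are traversed in opposite directions, so one of them qualifies. Mark one eastward or northward step on every path.

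Double all coordinates, so that every step acquires a midpoint. Let $S$ be the set of lattice points on the drawing, translated to have nonnegative coordinates. Two points of $S$ are lattice neighbours only if one is the midpoint and the other an end of the same step. Call $\sigma\in\{0,1\}^S$ *monotone* if $\sigma_u\le\sigma_v$ whenever $v-u\in\{(1,0),(0,1)\}$.

We choose weights $(\lambda_u^0,\lambda_u^1)$ such that

$$i(H)=\sum_{\sigma\text{ monotone}}\ \prod_{u\in S}\lambda_u^{\sigma_u}. \tag{8}$$

Consider a step with western or southern end $u$ and other end $v$.

- If it is unmarked, give its midpoint the weights $(1,-1)$. Summing over the value at the midpoint yields $(-1)^{\sigma_u}\mathbb 1[\sigma_u=\sigma_v]$.
- If it is marked, give its midpoint the weights $(1,1)$. The sum yields $2^{\sigma_v-\sigma_u}\mathbb 1[\sigma_u\le\sigma_v]$.

Every other point is an end of at most four steps. Giving it weights of the form $(1,\pm2^j)$ with $|j|\le4$ cancels its signs and powers of two.

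The right side of (8) then counts the assignments on $H$ with $\sigma_u\le\sigma_v$ for every edge $uv$, where $u\in H_1$ and $v\in H_2$. These correspond to independent sets, by selecting the ones in $H_1$ and the zeros in $H_2$. This proves (8). All weights are nonzero and at most 16 in absolute value.

**Step 2: from budgets to lines** Let $y_1,\dots,y_T$ be distinct affine functions with rational coefficients on an interval $I=[-\Lambda,\Lambda]$, where $\Lambda$ is a positive integer. Given $\mathbf x\in I^T$, say that $u$ and $v$ *conflict* if $y_v(x_u)>y_u(x_u)$ and $y_u(x_v)>y_v(x_v)$. Lines that do not cross in $I$ never conflict. If $y_u$ has the smaller slope and the lines cross at $x_{uv}$, a conflict means

$$x_v<x_{uv}<x_u.$$

Let $\operatorname{vol}(y)$ be the measure of the set of $\mathbf x$ without conflicts.

Let $\bar y$ bound all $|y_t|$ on $I$. For small $\eta>0$, use the prices

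$$p_t=\big(1-\eta y_t(-\Lambda),\ 1-\eta y_t(\Lambda)\big).$$

Put $r_t=q_{t,1}/(q_{t,0}+q_{t,1})$ and $x_t=\Lambda(2r_t-1)$. Then

$$p_v\cdot q_t=(q_{t,0}+q_{t,1})\big(1-\eta y_v(x_t)\big).$$

So $v\,P^1\,t$ exactly when $y_v(x_t)>y_t(x_t)$. By Rose's theorem, GARP is equivalent to the absence of conflicts, apart from a null set.

When $s_t$ is uniform, $r_t$ has density

$$\frac{p_{t,0}\,p_{t,1}}{\big(p_{t,0}(1-r_t)+p_{t,1}r_t\big)^2}=1+O(\eta\bar y).$$

For small $T\eta\bar y$, it follows that

$$\mu(\Omega_1)=(2\Lambda)^{-T}\operatorname{vol}(y)+O(T\eta\bar y).$$

An oracle for the area thus gives $\operatorname{vol}(y)$ to polynomially many bits in polynomial time. The price vectors used are distinct and as close to $(1,1)$ as we wish.

**Step 3: three lines for each grid point** For $u=(u_1,u_2)\in S$, put $m_u=u_1+u_2$ and $h_u=u_1-u_2$. Let $\Lambda=1+\max_um_u$, and define the base line

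$$y_u(x)=m_ux-m_u^2/2+h_u/4.$$

Base lines with $m_u<m_v$ cross at

$$x_{uv}=\frac{m_u+m_v}{2}-\frac{h_v-h_u}{4(m_v-m_u)}. \tag{9}$$

For a parameter $0<z<z_0=1/(200\Lambda)$, define three points $a_u<b_u<c_u$ by

$$a_u=m_u-\tfrac78-\lambda_u^0z,\qquad b_u=m_u+z,\qquad c_u=m_u+\tfrac78+\lambda_u^1z.$$

At $z=0$, the distance from any of these points to a crossing (9) or to $\pm\Lambda$ is either zero or at least $1/(8\Lambda)$. Each point moves at a nonzero speed of at most 16. So none of them meets a crossing or $\pm\Lambda$ for $z\in(0,z_0)$.

For small $\xi>0$, replace each base line by the three lines

$$y_u(x)-\xi(c_u-b_u)(x-a_u),\qquad y_u(x),\qquad y_u(x)+\xi(b_u-a_u)(x-c_u).$$

There are now $T=3|S|$ distinct lines. Within a triple the slopes increase, and the pairs $12$, $13$ and $23$ cross at $a_u$, $b_u$ and $c_u$. The internal conflicts are therefore

$$x_{u,2}<a_u<x_{u,1},\qquad x_{u,3}<b_u<x_{u,1},\qquad x_{u,3}<c_u<x_{u,2}. \tag{10}$$

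Lines from different triples with parallel base lines do not cross in $I$. All other crossings between triples are within $O(\xi\Lambda)$ of (9).

For nonempty intervals $J_u\subseteq I$, define

$$\chi\big((J_u)_{u\in S}\big)=\prod_{u,v:\ m_u<m_v}\mathbb 1\big[J_u\subseteq(-\infty,x_{uv}]\ \text{ or }\ J_v\subseteq[x_{uv},\infty)\big].$$

Let $Z(z)$ be the measure of the set of $\mathbf x\in I^T$ that avoid (10) and for which $\chi=1$ at the intervals $J_u=[\min_ix_{u,i},\max_ix_{u,i}]$. The conflict-free volume of our $T$ lines is $Z(z)+O(T^2\xi(2\Lambda)^T)$. Taking $\xi$ exponentially small and using Step 2, we can compute $Z(z)$ at a rational $z$ to polynomially many bits.

**Step 4: the leading coefficient** We claim that $Z$ is a polynomial of degree at most $T$ on $(0,z_0)$, and that its coefficient of $z^T$ is $i(H)$.

Expand each factor of $\chi$ by $\mathbb 1[E\text{ or }E']=\mathbb 1[E]+\mathbb 1[E']-\mathbb 1[E]\mathbb 1[E']$. This gives a finite sum

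$$\chi\big((J_u)_u\big)=\sum_\omega\epsilon_\omega\prod_u\mathbb 1[J_u\subseteq I_{u,\omega}],\qquad\epsilon_\omega=\pm1. \tag{11}$$

Each $I_{u,\omega}\subseteq I$ is empty or is a closed interval whose ends are crossings or $\pm\Lambda$. It does not depend on $z$. Integrating gives

$$Z(z)=\sum_\omega\epsilon_\omega\prod_u\Phi_u(I_{u,\omega}), \tag{12}$$

where $\Phi_u(I')$ is the measure of the triples in $(I')^3$ that avoid (10).

Let $I'=[\alpha,\beta]$ and $\kappa(x)=(x-\alpha)(\beta-x)$. Let $\bar a,\bar b,\bar c$ be the points of $I'$ nearest to $a_u,b_u,c_u$. The first and third events in (10) are disjoint, so inclusion and exclusion gives

$$\Phi_u(I')=(\beta-\alpha)^3-(\beta-\alpha)\big(\kappa(\bar a)+\kappa(\bar b)+\kappa(\bar c)\big)+\kappa(\bar b)\big(\bar a-\alpha+\beta-\bar c\big).$$

For $I'=I_{u,\omega}$, each of $\bar a,\bar b,\bar c$ is affine in $z$ on $(0,z_0)$. It is constant if the corresponding point lies outside $I'$. So $\Phi_u(I')$ is a polynomial of degree at most three, and only its last term can contribute to $z^3$. With $J_u^0=[a_u,b_u]$ and $J_u^1=[b_u,c_u]$, the coefficient of $z^3$ is

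$$\lambda_u^0\,\mathbb 1[J_u^0\subseteq I']+\lambda_u^1\,\mathbb 1[J_u^1\subseteq I'].$$

This formula also holds when $I'$ is empty. By (12) and (11), the coefficient of $z^T$ in $Z$ is therefore

$$\sum_{\sigma\in\{0,1\}^S}\chi\big((J_u^{\sigma_u})_u\big)\prod_u\lambda_u^{\sigma_u}. \tag{13}$$

It remains to evaluate $\chi$. Both $J_u^0$ and $J_u^1$ lie in $(m_u-1,m_u+1)$. The factor of a pair with $m_u<m_v$ can thus vanish only if $m_v-1<x_{uv}<m_u+1$. This forces $m_v=m_u+1$, so $h_v-h_u$ is odd, and (9) then forces $h_v-h_u=\pm1$. Equivalently, $v-u\in\{(1,0),(0,1)\}$.

For such a pair, $x_{uv}$ equals $m_u+1/4$ or $m_u+3/4$. It lies strictly between $b_u$ and $c_u$, and strictly between $a_v$ and $b_v$. The factor vanishes exactly when $\sigma_u=1$ and $\sigma_v=0$. Thus $\chi$ is the indicator of monotonicity, and (13) equals $i(H)$ by (8).

Finally, with $\tau=z_0/(T+2)$,

$$i(H)=\frac{1}{T!\,\tau^T}\sum_{j=0}^T(-1)^{T-j}\binom Tj Z\big((j+1)\tau\big).$$

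Computing each value of $Z$ to within $\tau^T2^{-T-2}$ requires polynomially many bits and determines the integer $i(H)$. ∎

## E Proof of Theorem 3

Call the $n$ different price vectors *types*, and let type $t$ occur $w_t$ times. Ties between different types occur on a null set, which we disregard. Draw an arc from type $v$ to type $t$ if some bundle chosen at type $t$ costs less than 1 at the prices of $v$.

A GARP violation gives a cycle of types. Conversely, a cycle of types gives a GARP violation, by selecting at each type the bundle that witnesses the incoming arc. Rose's theorem, applied to these bundles, then gives a cycle of length two.

**Boxes** Suppose that the budget lines of two types cross in the open quadrant. Name them $u,v$ so that $p_{v,0}<p_{u,0}$ and $p_{v,1}>p_{u,1}$. By (1), there are rational thresholds $\alpha_{uv},\beta_{uv}\in(0,1)$ such that $v\,P^1\,u$ means $s_u<\alpha_{uv}$ and $u\,P^1\,v$ means $s_v>\beta_{uv}$. For any other pair, each of the two comparisons holds almost always or almost never, and there is no cycle of length two.

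Let $S_t$ consist of 0, 1 and the thresholds for the share of type $t$. Call the box $\prod_t[a_t,b_t]^{w_t}$ *admissible* if $a_t<b_t$ belong to $S_t$ for all $t$, and every crossing pair satisfies

$$b_v>\beta_{uv}\ \Longrightarrow\ a_u\ge\alpha_{uv}. \tag{14}$$

An admissible box excludes cycles of length two, so it lies in $\Omega_1$ up to a null set.

For a fixed ranking of the types, the datasets with no arc from an earlier to a later type form a box. If this box has positive volume, it is admissible: $a_u\ge\alpha_{uv}$ when $v$ precedes $u$, and $b_v\le\beta_{uv}$ otherwise. The $n!$ boxes of this kind cover $\Omega_1$. The largest volume $M$ of an admissible box therefore satisfies

$$M\le\mu(\Omega_1)\le n!\,M.$$

Moreover $M>0$. Indeed, rank the types by increasing $\zeta_t$. For $v$ before $t$ and $s_t=1/2$, we have $p_v\cdot q_t=\exp(\zeta_t-\zeta_v)\cosh(\theta_v-\theta_t)>1$, and these inequalities persist for nearby shares.

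**Finding a large box** We minimize $\sum_tw_t\psi(b_t-a_t)$ over admissible boxes, where $\psi=-\ln$. To the left of the smallest gap in the sets $S_t$, replace $\psi$ by its tangent at that gap. This makes $\psi$ finite and convex on $\mathbb R$ without changing the objective on admissible boxes.

Write $S_t=\{r_{t,0}<\dots<r_{t,J_t}\}$ and introduce the binary variables $A_{t,i}=\mathbb 1[a_t\ge r_{t,i}]$ and $B_{t,i}=\mathbb 1[b_t\ge r_{t,i}]$. The pairs $a_t<b_t$ correspond to the solutions of

$$A_{t,0}=1,\quad A_{t,J_t}=0,\quad A_{t,i+1}\le A_{t,i},\quad B_{t,i+1}\le B_{t,i},\quad A_{t,i}\le B_{t,i+1}.$$

Each condition (14) is also an inequality $x\le y$ between two of these variables.

Telescoping in both arguments writes $\psi(b_t-a_t)$ as an affine function of the variables plus a linear combination of the products $A_{t,i}B_{t,j}$ with $i,j\ge1$. The coefficient of such a product is

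$$\psi(r_{t,j}-r_{t,i})-\psi(r_{t,j}-r_{t,i-1})-\psi(r_{t,j-1}-r_{t,i})+\psi(r_{t,j-1}-r_{t,i-1}),$$

which is nonpositive by convexity. Each constraint $x\le y$ can be enforced by adding a large multiple of $x(1-y)$, and each fixed value by a large linear penalty.

We obtain a quadratic function of $O(n^2)$ binary variables whose quadratic coefficients are all nonpositive. Such a function is minimized by one minimum cut computation (Picard and Ratliff, 1975). Round the coefficients to polynomially many bits, preserving their signs, so that the total absolute error is at most $(\ln2)/2$. The minimum cut then gives an admissible box of volume $\hat\mu\ge M/2$. Hence $\hat\mu\le\mu(\Omega_1)\le2\cdot n!\,\hat\mu$. ∎
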